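\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)}}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\calF{\mathcal F}
\newcommand\calG{\mathcal G}
\newcommand\calH{\mathcal H}
\newcommand\FB{\textup{FB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{A scalar inequality behind the convergence of nonsmooth Levenberg--Marquardt methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
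\maketitle

\begin{abstract}
Jolaoso, Mehlitz, and Zemkoho proved that the Levenberg--Marquardt method for over-determined Newton-differentiable equations converges locally at a superlinear or quadratic rate. We derive their theorem from one application of the Cauchy--Schwarz inequality, which shows that the new error is at most a weighted mean of the old error and a multiple of the linearization error. No matrix is inverted and no matrix norm is estimated. Two of the original hypotheses, boundedness of the Newton-derivative and smallness of all regularization parameters, are not needed. We then give one short, self-contained proof of both of their global convergence theorems for mixed nonlinear complementarity systems.
\end{abstract}

\noindent\textbf{MSC (2020):} 49M15, 90C30, 90C33

\section{Introduction}\label{sec:intro}

Newton's method keeps its fast local convergence on many nonsmooth equations, as has been known since the work of Kummer \cite{Kummer1988} and of Qi and Sun \cite{Qi1993,QiSun1993}. The approximation property responsible for this is now called Newton-differentiability, see \cite{ChenNashedQi2000,HIK2002}. It makes sense even for discontinuous mappings, a feature exploited in \cite{HMW2021}. If there are more equations than unknowns, the Newton step is commonly replaced by a Levenberg--Marquardt (LM) step. Semismooth LM methods for complementarity problems were analyzed in \cite{DFK2000,FacchineiKanzow1997}.

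Several neighboring theories rest on different hypotheses. For smooth and piecewise smooth equations, rank conditions can be replaced by error bounds, see \cite{YamashitaFukushima2001} and the survey \cite{FIS2024}. LM iterations for ill-posed problems are treated in \cite{ClasonNhu2019,Hanke1997}, and regularized semismooth Newton methods for minimization problems in \cite{ADPS2025,PSJ2021}.

Our subject is the main theorem of Jolaoso, Mehlitz, and Zemkoho \cite[Theorem~3.2]{JMZ2023}, which establishes fast local convergence of the LM method under Newton-differentiability and a uniform rank condition. It underlies their global convergence theorems \cite[Theorems~4.6 and~4.12]{JMZ2023} and their applications to bilevel optimization. The only proof we know in this generality is the original one. It follows the classical pattern for Newton's method: the step is expressed through an inverse matrix, and the factors of the resulting product are bounded separately.

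We instead multiply the step equation by the unit vector in the direction of the new error. This leaves an inequality between real numbers from which the whole theorem can be read off, under fewer hypotheses, see Theorem~\ref{thm:local}. The original proof is already short, so the saving here is mainly in the number of ingredients. For the global theorems, there is also a substantial saving in length. The tools are not new. Testing an equation with the error is the standard energy argument, and Hanke \cite{Hanke1997} used inner products with the error to prove its monotonicity for LM iterations under other assumptions. Our treatment of the line search is the classical argument by locally uniform decrease, see Polak \cite{Polak1971}.

Section~\ref{sec:prelim} collects definitions and elementary facts. Section~\ref{sec:local} contains the proof of the main theorem, for which only Definition~\ref{def:ND} is needed. The globalized methods are treated in Section~\ref{sec:global}, and Section~\ref{sec:conclusions} concludes. No proof below relies on a result from the cited literature.

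\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\B_\varepsilon(z)$ for the closed ball of radius $\varepsilon$ around $z$, $\mathbb I$ for the identity matrix, and $\lambda_{\min}$ for the smallest eigenvalue of a symmetric matrix. Convergence $z^k\to\bar z$ is superlinear if $\norm{z^{k+1}-\bar z}=o(\norm{z^k-\bar z})$ and quadratic if $\norm{z^{k+1}-\bar z}=O(\norm{z^k-\bar z}^2)$. A mapping $\calF$ is calm at $\bar z$ if $\calF(z)-\calF(\bar z)=O(\norm{z-\bar z})$ as $z\to\bar z$.

\subsection{Newton-differentiability}

\begin{definition}\label{def:ND}
A mapping $\calF\colon\R^p\to\R^q$ is \emph{Newton-differentiable} at $\bar z$ with Newton-derivative $D_N\calF\colon\R^p\to\R^{q\times p}$ if the remainder
\[
	r(z):=\calF(z)-\calF(\bar z)-D_N\calF(z)(z-\bar z)
\]
is $o(\norm{z-\bar z})$ as $z\to\bar z$. We add \emph{of order $1$} if $r(z)=O(\norm{z-\bar z}^2)$.
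\end{definition}

Newton-differentiability on a set, as used in \cite{JMZ2023}, means that this holds at each point of the set. By the mean value inequality, the Jacobian of a continuously differentiable mapping is a Newton-derivative, and the order is $1$ if the Jacobian is locally Lipschitz continuous.

\subsection{Two complementarity functions}

The function $\max\colon\R^2\to\R$ and the Fischer--Burmeister function $\varphi_\FB(a,b):=a+b+\sqrt{a^2+b^2}$ from \cite{Fischer1992} both vanish exactly when $a\le0$, $b\le0$, and $ab=0$. As in \cite{JMZ2023}, we assign to $u=(a,b)$ the row vectors
\[
	D_N\max(u):=\begin{cases}(1,0)&a\ge b,\\(0,1)&a<b,\end{cases}
	\qquad
	D_N\varphi_\FB(u):=(1,1)+\begin{cases}u^\top/\norm u&u\ne0,\\(1,1)/\sqrt2&u=0.\end{cases}
\]
For $\varphi\in\{\max,\varphi_\FB\}$, let $V_\varphi$ be the range of $D_N\varphi$. This compact set is $\{(1,0),(0,1)\}$ or the unit circle around $(1,1)$, respectively. The following facts are well known; see \cite{FacchineiSoares1997} for (b) and \cite{Tseng1996} for a sharper, two-sided form of (c).

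\begin{lemma}\label{lem:ncp}\leavevmode
\begin{enumerate}
\item Both functions satisfy $\varphi(u)=D_N\varphi(u)u$ on $\R^2$. Near each nonzero root, $\varphi$ is infinitely differentiable and $D_N\varphi=\varphi'$.
\item The function $\varphi_\FB^2$ is continuously differentiable with derivative $2\varphi_\FB D_N\varphi_\FB$.
\item We have $|\max(a,b)|\le2|\varphi_\FB(a,b)|$ on $\R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is read off the formulas, since $a\ne b$ at a nonzero root. In (b), only the origin needs attention, where $\varphi_\FB^2(u)=O(\norm u^2)$ and $\varphi_\FB(u)D_N\varphi_\FB(u)=O(\norm u)$. For (c), let $a\ge b$ by symmetry. If $a\ge0$, then $\varphi_\FB(a,b)\ge a$. If $a<0$, then $|b|\ge|a|$, so $\varphi_\FB(a,b)=a+a^2/(\sqrt{a^2+b^2}+|b|)\le a/2$.
\end{proof}

\section{Local convergence of the nonsmooth Levenberg--Marquardt method}\label{sec:local}

Let $\calF\colon\R^p\to\R^q$ and $D_N\calF\colon\R^p\to\R^{q\times p}$ be given; neither has to be continuous. We consider the following method for the equation $\calF(z)=0$, see \cite[Algorithm~3.1]{JMZ2023}.

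\begin{algorithm}[Local method]\label{alg:local}
Choose $z^0\in\R^p$. For $k=0,1,\ldots$, until a termination criterion is met, choose $\nu_k>0$, solve the positive definite system
\begin{equation}\label{eq:LM}
	\bigl(D_N\calF(z^k)^\top D_N\calF(z^k)+\nu_k\mathbb I\bigr)d^k=-D_N\calF(z^k)^\top\calF(z^k),
\end{equation}
and set $z^{k+1}:=z^k+d^k$.
\end{algorithm}

\begin{theorem}\label{thm:local}
Let $\calF(\bar z)=0$, and let $\calF$ be Newton-differentiable at $\bar z$ with Newton-derivative $D_N\calF$. Suppose that, for some $\delta,C>0$,
\begin{equation}\label{eq:rank}
	\forall z\in\B_\delta(\bar z)\colon\quad
	\lambda_{\min}\bigl(D_N\calF(z)^\top D_N\calF(z)\bigr)\ge1/C.
\end{equation}
Then there is $\varepsilon>0$ with the following property. If $z^0\in\B_\varepsilon(\bar z)$ and $\nu_k\to0$, then Algorithm~\ref{alg:local} either stops or generates iterates converging superlinearly to $\bar z$. The rate is quadratic if, in addition, the Newton-differentiability is of order $1$, $\calF$ is calm at $\bar z$, and $\nu_k=O(\norm{\calF(z^k)})$.
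\end{theorem}
\begin{proof}
Choose $\varepsilon\in(0,\delta]$ such that $\sqrt C\norm{r(z)}\le\frac12\norm{z-\bar z}$ on $\B_\varepsilon(\bar z)$. Consider a step $d$ from $z\in\B_\varepsilon(\bar z)$ with any parameter $\nu>0$, and put $A:=D_N\calF(z)$, $e:=z-\bar z$, and $e^+:=e+d$. Since $\calF(z)=Ae+r(z)$, the step equation reads
\[
	(A^\top A+\nu\mathbb I)e^+=\nu e-A^\top r(z).
\]
If $e^+\ne0$, take the inner product with $e^+/\norm{e^+}$. With $s:=\norm{Ae^+}/\norm{e^+}\ge1/\sqrt C$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:scalar}
	(\nu+s^2)\norm{e^+}\le\nu\norm e+s\norm{r(z)}\le\nu\norm e+s^2\sqrt C\norm{r(z)}.
\end{equation}
So $\norm{e^+}$ is at most a weighted mean of $\norm e$ and the smaller number $\sqrt C\norm{r(z)}$, in which $\norm e$ has weight $\nu/(\nu+s^2)\le C\nu$. Hence
\begin{equation}\label{eq:step}
	\norm{e^+}\le\norm e
	\qquad\text{and}\qquad
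	\norm{e^+}\le\sqrt C\norm{r(z)}+C\nu\norm e,
\end{equation}
and both bounds are trivial if $e^+=0$.

The first bound keeps the iterates in $\B_\varepsilon(\bar z)$. The second gives $\norm{z^{k+1}-\bar z}\le(\frac12+C\nu_k)\norm{z^k-\bar z}$, so $z^k\to\bar z$. Both summands in the second bound are then $o(\norm{z^k-\bar z})$. Under the additional assumptions, $\nu_k=O(\norm{z^k-\bar z})$, and both are $O(\norm{z^k-\bar z}^2)$.
\end{proof}

Theorem~\ref{thm:local} contains \cite[Theorem~3.2]{JMZ2023}, which further assumes that $\norm{D_N\calF(z)}\le C$ on $\B_\delta(\bar z)$ and that $\nu_k<\varepsilon$ for every $k$. The original proof combines three local estimates, for $\norm{(A^\top A+\nu\mathbb I)^{-1}}$, for $\norm A$, and for the remainder, to reach $\norm{e^+}\le C^2\norm{r(z)}+C\nu\norm e$. It needs small parameters to keep the iterates in the ball. Above, the matrix enters only through the number $s$, and the radius depends only on $\delta$ and the remainder condition. Small parameters are unnecessary because a mean cannot exceed its larger entry.

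The same choice of $\varepsilon$ yields \cite[Corollary~3.3]{JMZ2023}.

\begin{corollary}\label{cor:residual}
In the setting of Theorem~\ref{thm:local}, with $\varepsilon$ as in its proof,
\begin{equation}\label{eq:error_bound}
	\forall z\in\B_\varepsilon(\bar z)\colon\quad\norm{z-\bar z}\le2\sqrt C\norm{\calF(z)}.
\end{equation}
If $\calF$ is calm at $\bar z$, the iterates satisfy $\norm{\calF(z^{k+1})}=o(\norm{\calF(z^k)})$.
\end{corollary}
\begin{proof}
We have $\sqrt C\norm{\calF(z)}\ge\sqrt C\norm{Ae}-\sqrt C\norm{r(z)}\ge\frac12\norm e$. Under calmness, $\norm{\calF(z^{k+1})}=O(\norm{z^{k+1}-\bar z})=o(\norm{z^k-\bar z})$, and \eqref{eq:error_bound} finishes the proof.
\end{proof}

\begin{remark}
If $D_N\calF$ is bounded near $\bar z$, then $\calF(z)=Ae+r(z)=O(\norm e)$. Calmness is therefore automatic under the original hypotheses. It is not automatic under ours. Take $\calF(z):=(\operatorname{sgn}(z)\sqrt{|z|},0)$ on $\R$, with $D_N\calF(z):=(|z|^{-1/2},0)^\top$ for $z\ne0$ and $D_N\calF(0):=(1,0)^\top$. At $\bar z=0$, the remainder vanishes identically and \eqref{eq:rank} holds with $\delta=C=1$, so Theorem~\ref{thm:local} gives superlinear convergence. As $\calF$ is not calm at $0$, it has no locally bounded Newton-derivative there.
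\end{remark}

\section{Global convergence for mixed nonlinear complementarity systems}\label{sec:global}

Write $z=(w,\xi)\in\R^{p_1}\times\R^{p_2}=\R^p$, and let $\calH\colon\R^p\to\R^{q_1}$ and $\calG\colon\R^p\to\R^{p_2}$ be continuously differentiable. We turn to the system
\begin{equation}\label{eq:MNLCS}\tag{MNLCS}
	\calH(z)=0,\qquad\calG(z)\le0,\quad\xi\ge0,\quad\calG(z)^\top\xi=0.
\end{equation}
Fix $\varphi\in\{\max,\varphi_\FB\}$ and put $u_i(z):=(\calG_i(z),-\xi_i)\in\R^2$. For a tuple $v=(v_1,\ldots,v_{p_2})$ of row vectors in $V_\varphi$, define
\[
	\calF_\varphi(z):=\begin{bmatrix}\calH(z)\\\varphi(u_1(z))\\\vdots\\\varphi(u_{p_2}(z))\end{bmatrix},
	\qquad
	\mathcal M(z,v):=\begin{bmatrix}\calH'(z)\\v_1u_1'(z)\\\vdots\\v_{p_2}u_{p_2}'(z)\end{bmatrix}.
\]
The roots of $\calF_\varphi$ are the solutions of \eqref{eq:MNLCS}. Let $D_N\calF_\varphi(z)$ be the matrix $\mathcal M(z,v)$ with $v_i=D_N\varphi(u_i(z))$; it is locally bounded in $z$. We write $\calF_\FB$ for $\calF_{\varphi_\FB}$. By Lemma~\ref{lem:ncp}(b), the merit function $\Psi:=\frac12\norm{\calF_\FB}^2$ is continuously differentiable with
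\begin{equation}\label{eq:gradient}
	\nabla\Psi(z)=D_N\calF_\FB(z)^\top\calF_\FB(z).
\end{equation}

We call a solution $\bar z=(\bar w,\bar\xi)$ \emph{$\varphi$-regular} if $\mathcal M(\bar z,v)$ has full column rank for every $v\in V_\varphi^{p_2}$ such that $v_i=D_N\varphi(u_i(\bar z))$ whenever $u_i(\bar z)\ne0$. Explicitly, $v_i=(1,0)$ if $\bar\xi_i>0$, $v_i=(0,1)$ if $\calG_i(\bar z)<0$, and $v_i\in V_\varphi$ is arbitrary otherwise. Up to the order of the rows, this is the hypothesis of \cite[Lemma~4.4]{JMZ2023} for $\varphi=\max$ and of \cite[Lemma~4.9]{JMZ2023} for $\varphi=\varphi_\FB$. The second half of the next proof is the usual compactness argument for such conditions, cf.\ \cite{Qi1993}.

\begin{lemma}\label{lem:regular}
Let $\bar z$ be a $\varphi$-regular solution. Then $\calF_\varphi$ is Newton-differentiable at $\bar z$ with Newton-derivative $D_N\calF_\varphi$, of order $1$ if $\calG'$ and $\calH'$ are locally Lipschitz continuous. Moreover, \eqref{eq:rank} holds for $\calF=\calF_\varphi$ and some $\delta,C>0$.
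\end{lemma}
\begin{proof}
The block $\calH$ is continuously differentiable. With $u:=u_i(z)$ and $\bar u:=u_i(\bar z)$, the remainder of $\varphi\circ u_i$ equals
\[
	\bigl[\varphi(u)-D_N\varphi(u)(u-\bar u)\bigr]+D_N\varphi(u)\bigl[u-\bar u-u_i'(z)(z-\bar z)\bigr].
\]
By Lemma~\ref{lem:ncp}(a), the first bracket vanishes if $\bar u=0$ and is $O(\norm{u-\bar u}^2)=O(\norm{z-\bar z}^2)$ otherwise. The second bracket is the remainder of the continuously differentiable mapping $u_i$, and $D_N\varphi$ is bounded. This proves the first assertion.

Suppose that \eqref{eq:rank} fails for all $\delta,C>0$. Then the eigenvalue in it tends to $0$ along some sequence $z^j\to\bar z$. On a subsequence, $D_N\varphi(u_i(z^j))\to v_i\in V_\varphi$ for each $i$, and Lemma~\ref{lem:ncp}(a) gives $v_i=D_N\varphi(u_i(\bar z))$ whenever $u_i(\bar z)\ne0$. The limit $\mathcal M(\bar z,v)$ of $D_N\calF_\varphi(z^j)$ then lacks full column rank, contrary to $\varphi$-regularity.
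\end{proof}

The two globalized methods of \cite{JMZ2023}, whose design goes back to \cite{DFK1996,DFK2000}, can be stated together.

\begin{algorithm}[Globalized method]\label{alg:global}
Choose $z^0\in\R^p$, $\kappa,\sigma,\beta\in(0,1)$, $\gamma_1,\gamma_2,\rho_1>0$, and $\rho_2\ge0$, where $\rho_2>0$ if $\varphi=\max$. For $k=0,1,\ldots$, while $\Psi(z^k)>0$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Set $\nu_k:=\min(\gamma_1,\gamma_2\norm{\calF_\FB(z^k)})$ and compute $d^k$ from \eqref{eq:LM} with $\calF=\calF_\varphi$.
\item If the ratio test $\Psi(z^k+d^k)\le\kappa\Psi(z^k)$ is passed, set $z^{k+1}:=z^k+d^k$ and start the next iteration.
\item If $\Psi'(z^k)d^k>-\rho_1\norm{\nabla\Psi(z^k)}\norm{d^k}$ or $\norm{d^k}<\rho_2$, replace $d^k$ by $-\nabla\Psi(z^k)$.
\item Set $z^{k+1}:=z^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{\beta,\beta^2,\ldots\}$ with
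\begin{equation}\label{eq:armijo}
	\Psi(z^k+\alpha d^k)\le\Psi(z^k)+\alpha\sigma\Psi'(z^k)d^k.
\end{equation}
\end{enumerate}
\end{algorithm}

The choice $\varphi=\max$ gives \cite[Algorithm~4.5]{JMZ2023}, and $\varphi=\varphi_\FB$ with $\rho_2=0$ gives \cite[Algorithm~4.11]{JMZ2023}. We have omitted the positive stopping tolerance, which only truncates the sequence. The next theorem thus comprises \cite[Theorems~4.6 and~4.12]{JMZ2023}.

\begin{theorem}\label{thm:global}
Let $\{z^k\}$ be an infinite sequence generated by Algorithm~\ref{alg:global}.
\begin{enumerate}
\item If the ratio test is passed infinitely often, then $\Psi(z^k)\to0$, and all accumulation points solve \eqref{eq:MNLCS}.
\item The gradient of $\Psi$ vanishes at every accumulation point.
\item If a $\varphi$-regular solution $\bar z$ is an accumulation point, then $z^k\to\bar z$ superlinearly. The rate is quadratic if $\calG'$ and $\calH'$ are locally Lipschitz continuous.
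\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $\rho:=\min(\rho_1,1)$, every direction used in the line search satisfies
\begin{equation}\label{eq:angle}
	\Psi'(z^k)d^k\le-\rho\norm{\nabla\Psi(z^k)}\norm{d^k}.
\end{equation}
Hence $\Psi(z^k)$ never increases, and it shrinks at least by the factor $\kappa$ whenever the ratio test is passed. The claim follows from continuity of $\Psi$.

(b) Suppose that $c:=\frac12\norm{\nabla\Psi(\bar z)}>0$ at an accumulation point $\bar z$. Choose $\eta>0$ with
\[
	\forall z,z'\in\B_{2\eta}(\bar z)\colon\quad
	\norm{\nabla\Psi(z)}\ge c,\qquad
	\norm{\nabla\Psi(z)-\nabla\Psi(z')}\le(1-\sigma)\rho c.
\]
Solutions minimize $\Psi$, so $\bar z$ is not a solution. By (a), infinitely many line searches therefore start in $\B_\eta(\bar z)$. Their directions satisfy $\norm{d^k}\ge m$ for a constant $m>0$. Indeed, gradient directions have norm at least $c$, and LM directions have norm at least $\rho_2$. If $\rho_2=0$, then $\varphi=\varphi_\FB$, and \eqref{eq:LM} and \eqref{eq:gradient} give $c\le(\norm{D_N\calF_\FB(z^k)}^2+\gamma_1)\norm{d^k}$ for LM directions, where the factor is bounded.

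In these line searches, the mean value theorem and \eqref{eq:angle} show, for $0<\alpha\norm{d^k}\le\eta$, that
\[
	\Psi(z^k+\alpha d^k)-\Psi(z^k)
	\le\alpha\Psi'(z^k)d^k+\alpha(1-\sigma)\rho c\norm{d^k}
	\le\alpha\sigma\Psi'(z^k)d^k.
\]
Since either $\alpha_k=\beta$ or $\alpha_k/\beta$ violates \eqref{eq:armijo}, we get $\alpha_k\norm{d^k}\ge\beta\min(m,\eta)$. By \eqref{eq:armijo} and \eqref{eq:angle}, the nonincreasing sequence $\Psi(z^k)\ge0$ drops infinitely often by at least $\sigma\rho c\beta\min(m,\eta)$, which is impossible.

(c) By Lemma~\ref{lem:regular}, the bounds \eqref{eq:step} and \eqref{eq:error_bound} hold for $\calF=\calF_\varphi$ on a ball $\B_\varepsilon(\bar z)$. From \eqref{eq:error_bound}, Lemma~\ref{lem:ncp}(c), and local Lipschitz continuity of $\calF_\FB$, we obtain $L\ge1$ with
\[
	\forall z\in\B_\varepsilon(\bar z)\colon\quad
	L^{-1}\norm{z-\bar z}\le\norm{\calF_\FB(z)}\le L\norm{z-\bar z}.
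\]
For $z^k\in\B_\varepsilon(\bar z)$, the LM direction thus satisfies, by \eqref{eq:step},
\begin{equation}\label{eq:full_step}
	\norm{z^k+d^k-\bar z}\le\sqrt C\norm{r(z^k)}+C\gamma_2L\norm{z^k-\bar z}^2.
\end{equation}
After shrinking $\varepsilon$, the right-hand side is at most $\sqrt\kappa L^{-2}\norm{z^k-\bar z}$. Then $z^k+d^k\in\B_\varepsilon(\bar z)$ and
\[
	\norm{\calF_\FB(z^k+d^k)}\le\sqrt\kappa L^{-1}\norm{z^k-\bar z}\le\sqrt\kappa\norm{\calF_\FB(z^k)},
\]
so the ratio test is passed. Some iterate enters $\B_\varepsilon(\bar z)$. From then on, all steps are full LM steps, and the error contracts by the factor $\sqrt\kappa L^{-2}<1$. Both rates now follow from \eqref{eq:full_step} and Lemma~\ref{lem:regular}.
\end{proof}

\begin{remark}
The original proof of (b), modeled on \cite[Theorem~5.2]{HMW2021}, distinguishes three cases according to the behavior of $\norm{d^k}$ and $\alpha_k\norm{d^k}$. Here a single lower bound on the decrease replaces them. For (c), Lemma~\ref{lem:regular} takes the place of the general chain rule for Newton-derivatives and of two separate rank computations. Only the inequality in Lemma~\ref{lem:ncp}(c) is needed from the equivalence of the two residuals.
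\end{remark}

\section{Concluding remarks}\label{sec:conclusions}

The local convergence theory of \cite{JMZ2023} follows from the scalar inequality \eqref{eq:scalar}, and so does the transition of both globalized methods to full steps.

Since the step equation is only tested and never solved, the argument also covers constraints. Let $Z$ be a closed convex set containing $z^0$ and $\bar z$, and let each step minimize $\norm{\calF(z)+Ad}^2+\nu\norm d^2$ subject to $z+d\in Z$. The optimality condition, applied to the feasible point $\bar z$, reads
\[
	(e^+)^\top\bigl((A^\top A+\nu\mathbb I)e^+-\nu e+A^\top r(z)\bigr)\le0.
\]
This is all that \eqref{eq:scalar} requires, so Theorem~\ref{thm:local} holds for the constrained method with the same proof. On the other hand, our argument uses \eqref{eq:rank} in an essential way. It does not answer the question from \cite[Section~6]{JMZ2023} of whether an error bound alone suffices for fast convergence.

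\end{document}
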